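# Incrementing Bipartite Digraph Vertex-Connectivity: Hardness and Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how to make a $k$-vertex-connected bipartite digraph $(k+1)$-vertex-connected with a minimum number of new edges, keeping it bipartite. For edge-connectivity, Gabow and Jordán proved that the optimum exceeds a natural lower bound by at most one, and they computed it in polynomial time. For vertex-connectivity there is an analogous polynomial-time lower bound $\Phi$. We prove that, with $k$ part of the input, it is NP-hard to distinguish optimum $\Phi$ from optimum at least $\Phi+\varepsilon k$, for an absolute constant $\varepsilon>0$. Unless P = NP, neither this problem nor its undirected version has a polynomial-time approximation scheme, although both are polynomial without the bipartite restriction.

The linear error is of the right order. Assuming each side has at least $k+1$ vertices, as any solution requires, we find a solution with at most $\Phi+\min\{k+1,\lfloor\Phi/2\rfloor\}$ edges in polynomial time. For every $k\ge1$ and $\Phi\ge2$ we construct a bipartite digraph that needs $\Phi+\min\{k,\lfloor\Phi/2\rfloor\}$ edges. For each fixed $k$ we solve the directed problem exactly in polynomial time.

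## 1 Introduction

An instance of the *bipartite digraph vertex-connectivity incrementation problem* is a $k$-vertex-connected bipartite digraph $G$, with a set $B$ of black vertices and a set $W$ of white vertices. The task is to reach $(k+1)$-vertex-connectivity with a minimum number $OPT$ of new edges, each joining the two colors. In the grid frameworks of [7, 8] the vertices are the rows and columns of the grid, so deleting a vertex corresponds to losing every cable in one row or column.

The two neighboring problems are both solved. For edge-connectivity, Gabow and Jordán [8] show that the optimum equals a simple lower bound, except on six recognizable families of "blockers," where it is one larger. For vertex-connectivity without colors, Frank and Jordán [4] give a min-max theorem and a polynomial algorithm; see also [6]. The undirected counterparts are solved as well, in [1] and [14] respectively, and [10] treats bipartite biconnectivity. So one might expect a blocker theorem for bipartite vertex-connectivity. We show that there is none unless NP = coNP, and we determine the worst-case gap to within one edge.

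Let $\nu(G)$ be the minimum number of edges, regardless of color, that make $G$ $(k+1)$-vertex-connected. Write $[P,Q]$ for the set of all edges directed from $P$ to $Q$, and put

$$\nu_B=\nu(G+[W,B]),\qquad \nu_W=\nu(G+[B,W]),\qquad \Phi=\max\{\nu(G),\ \nu_B+\nu_W\}.$$

Any solution has at least $\nu_B$ edges from $B$ to $W$ and at least $\nu_W$ edges from $W$ to $B$. Hence $OPT\ge\Phi$. By [4], $\Phi$ can be computed in polynomial time. For $k=0$ it is the lower bound of [7, 8].

Our main result, Theorem 3.4, is that distinguishing $OPT=\Phi$ from $OPT\ge\Phi+\varepsilon k$ is NP-hard when $k$ is part of the input. A corresponding statement holds for undirected bipartite graphs. Incrementation was already known to be APX-hard when the input prescribes an arbitrary set of permitted edges [13]. Here every edge between the two colors is permitted, so the hard instance has to be encoded in the minimum separators of a bipartite graph.

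Theorem 4.1 gives, for all $k\ge1$ and $\Phi\ge2$, bipartite digraphs with

$$OPT=\Phi+\min\{k,\lfloor\Phi/2\rfloor\}.$$

Theorem 5.5 gives a polynomial algorithm showing that every feasible instance has

$$OPT\le\Phi+\min\{k+1,\lfloor\Phi/2\rfloor\}.$$

Thus for each $k\ge1$ the largest ratio $OPT/\Phi$ is exactly $3/2$, and the largest difference $OPT-\Phi$ is $k$ or $k+1$. We do not decide which. Unless P = NP, the best additive error achievable in polynomial time is $\Theta(k)$. The best earlier ratio we know that covers our problem for all $n$ and $k$ is the $13/4$ of Belgi and Nutov [2], which allows arbitrary costs. Theorem 6.3 solves the directed problem in polynomial time for fixed $k$, so the hardness needs $k$ to grow. As in [8], our algorithms do not require the starting digraph to be bipartite.

Section 2 collects the tools. Section 3 proves the hardness theorem, and Section 4 gives the examples. Section 5 proves the upper bound. Section 6 treats fixed $k$. The rest of this section fixes terminology.

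Let $G=(V,E)$ and $n=|V|$. The digraph $G$ is *$k$-connected* if $n>k$ and deleting fewer than $k$ vertices always leaves a strongly connected digraph. The undirected definition is analogous. For $X\subseteq V$, the sets $N^+(X)$ and $N^-(X)$ consist of the out- and in-neighbors of $X$ that lie outside $X$. For undirected graphs we write $N(X)$. A set is *black* if it lies in $B$, *white* if it lies in $W$, and *mixed* otherwise. A *$B$-edge* goes from $B$ to $W$, a *$W$-edge* goes from $W$ to $B$, and both kinds are *legal*. An edge is *new* if it is not in $G$.

We always assume that $G$ is $k$-connected and that

$$|B|,\ |W|\ge k+1.$$

If $G$ is bipartite, this condition is necessary for a solution to exist. It is always sufficient, because the legal edges by themselves form a $(k+1)$-connected digraph.

## 2 Basic notions

Each statement below has symmetric versions, obtained by reversing all edges or interchanging the colors. We use these freely.

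### 2.1 Pairs

Let $X,Y$ be disjoint nonempty sets with no edge from $X$ to $Y$. Since $G$ is $k$-connected,

$$|X|+|Y|\le n-k. \tag{1}$$

If equality holds we call $(X,Y)$ a *pair*, $X$ an *O-set* and $Y$ an *I-set*. By (1), a pair has $N^+(X)=N^-(Y)=V-X-Y$, a set of $k$ vertices. So either side determines the pair. Also by (1), if pairs $(X,Y)$ and $(X',Y')$ have $X'\subseteq X$, then $Y'\supseteq Y$.

An edge from $X$ to $Y$ *covers* the pair $(X,Y)$. We also say that it covers the O-set $X$ and the I-set $Y$. An edge covering an O-set $X$ covers every O-set $X'\subseteq X$ that contains its tail. The pairs of $G+J$ are the pairs of $G$ not covered by $J$, and $G+J$ is $(k+1)$-connected exactly when it has no pair. Two pairs are *independent* if their O-sets are disjoint or their I-sets are disjoint.

**Theorem 2.1** (Frank and Jordán [4]) *For a $k$-connected digraph with at least $k+2$ vertices, $\nu(G)$ is the maximum number of pairwise independent pairs. A set of $\nu(G)$ edges covering all pairs can be found in polynomial time.*

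The following uncrossing property is standard [4, 12].

**Lemma 2.2** *Let $(X,Y)$ and $(X',Y')$ be pairs with $X\cap X'\ne\emptyset$. Suppose $Y\cap Y'\neq\emptyset$, or at least $k+1$ vertices lie outside $X\cup X'$. Then $(X\cap X',Y\cup Y')$ and $(X\cup X',Y\cap Y')$ are pairs.*

**Proof:** In each of the two couples the sets are disjoint, and no edge goes from the first set to the second. The four sizes sum to $2(n-k)$. The first couple satisfies (1), so $|X\cup X'|+|Y\cap Y'|\ge n-k$. Hence $Y\cap Y'\ne\emptyset$ under either hypothesis. So the second couple satisfies (1) too, and equality holds for both. ∎

In particular, if an edge covers some pair, then it covers a smallest and a largest O-set. One maximum flow computation finds them. The pairs whose O-set avoids a given set $R$ are the pairs of $G+[R,V]$. So $O(n^2)$ maximum flows find all minimal and all maximal O-sets avoiding $R$. These operations, their symmetric versions and Theorem 2.1 implement every construction below in polynomial time, apart from the enumeration in Section 6.

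### 2.2 Lower bound $\Phi$

A *$B$-pair* is a pair that no $W$-edge covers. Equivalently, its O-set is black or its I-set is white. The $B$-pairs are exactly the pairs of $G+[W,B]$. Each is covered by some $B$-edge, since a solution exists.

**Lemma 2.3** *(i) If every pair is covered by some $B$-edge, then $\nu(G)$ $B$-edges suffice to cover all pairs.*

*(ii) The $B$-pairs can be covered by $\nu_B$ $B$-edges.*

*(iii) $OPT\le\nu(G)+\min\{\nu_B,\nu_W\}$.*

**Proof:** (i) Take $\nu(G)$ edges that cover all pairs. For one of them, $e$, let $X$ be the smallest O-set and $Y$ the smallest I-set that $e$ covers. By hypothesis $X$ contains a black vertex $x$ and $Y$ contains a white vertex $y$. The edge $xy$ covers every pair that $e$ covers. Replace each edge in this way.

(ii) Apply (i) to $G+[W,B]$.

(iii) Let $J$ be the set from (ii). Every pair of $G+J$ is covered by some $W$-edge. By (i), $\nu(G+J)\le\nu(G)$ $W$-edges complete a solution. The same argument works with the colors interchanged. ∎

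### 2.3 Independent pairs

This subsection does not involve colors. Results of this kind are due to Jordán [12] and Frank and Jordán [5]. We prove the forms we need.

An O-set $X$ and an I-set $Y$ *clash* if the two pairs they determine are independent. This means that $X\subseteq Y\cup N^-(Y)$ or $Y\subseteq X\cup N^+(X)$. Two sets are *nested* if one contains the other.

**Lemma 2.4** *If $X$ and $Y$ clash and are not nested, then $N^-(Y)$ meets $X$ and $N^+(X)$ meets $Y$.*

**Proof:** By symmetry assume $X\subseteq Y\cup N^-(Y)$. The nonempty set $X-Y$ lies in $N^-(Y)$, which gives the first claim.

Let $(X',Y)$ be the pair of $Y$, so $X'\cap X=\emptyset$. If $N^+(X)$ misses $Y$, then no edge goes from $X\cup X'$ to the nonempty set $Y-X$. These two sets are disjoint, and their total size is $|X'|+|Y|+|X-Y|>n-k$. This contradicts (1). ∎

**Lemma 2.5** *Let $X_1,\dots,X_a$ be disjoint O-sets and $Y_1,\dots,Y_b$ disjoint I-sets. If every $X_i$ clashes with every $Y_j$, then $\min\{a,b\}\le k+1$.*

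**Proof:** By symmetry let $X_1$ have the least size among these $a+b$ sets. Any $Y_j$ nested with $X_1$ contains $X_1$, so there is at most one such $Y_j$. All others meet the $k$-element set $N^+(X_1)$. Hence $b\le k+1$. ∎

An *O-transversal* is a vertex set that meets every O-set. An *I-transversal* meets every I-set.

**Lemma 2.6** *If $T$ is an O-transversal and $H$ is an I-transversal, then $\nu(G)\le\max\{|T|,|H|,2k+2\}$.*

**Proof:** Consider at least $2k+3$ pairwise independent pairs. By Theorem 2.1 it suffices to show that their O-sets are pairwise disjoint or their I-sets are pairwise disjoint.

Let $X_1,\dots,X_a$ be the O-sets of those pairs $(X,Y)$ with $|X|\le|Y|$. Let $Y_1,\dots,Y_b$ be the I-sets of the other pairs. All these sets have size at most $(n-k)/2$. If two sets $X_i$ intersected, their union would miss at least $k+1$ vertices, and Lemma 2.2 would contradict independence. So the $X_i$ are disjoint, and similarly the $Y_j$ are disjoint. Every $X_i$ clashes with every $Y_j$.

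By symmetry assume $a\ge b$, so $a\ge k+2$. We may assume $b\ge1$. For each $j$, at most $k$ sets $X_i$ meet $N^-(Y_j)$. By Lemma 2.4, at least $a-k\ge2$ of them are nested with $Y_j$. Being disjoint, these are all contained in $Y_j$.

A set $X_i$ contained in $Y_j$ for $j\ge2$ is not nested with $Y_1$, so it meets $N^-(Y_1)$. Therefore $(b-1)(a-k)\le k$. If $b\ge2$, this implies $(b-1)+(a-k)\le k+1$, contrary to $a+b\ge2k+3$.

So $b=1$ and $a\ge2k+2$, and $Y_1$ contains at least $k+2$ of the $X_i$. Then $|Y_1-X_i|>k$ for every $i$, so $Y_1\not\subseteq X_i\cup N^+(X_i)$. Hence every $X_i$ lies in $Y_1\cup N^-(Y_1)$, and so misses the O-set paired with $Y_1$. All $a+1$ O-sets are disjoint. ∎

## 3 Hardness theorem

A *3SAT-5 formula* has three literals on distinct variables in each clause, and each variable occurs in exactly five clauses. We use the following result of Feige [3, Proposition 2.1.2]. For some constant $\delta>0$, it is NP-hard to distinguish satisfiable 3SAT-5 formulas from those in which every assignment violates at least a $\delta$ fraction of the clauses.

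We encode a formula as two perfect matching problems, one for the variables and one for the clauses, linked by either-or conditions. The hardness of matching under such conditions goes back to Itai, Rodeh and Tanimoto [11]. Our task is to impose the conditions through minimum separators. We use the fact that a new edge from a set $Y$ to a vertex of $N(Y)$ does not enlarge $N(Y)$.

### 3.1 Construction

We first build an undirected bipartite graph $G$. Let the formula have $m$ literal occurrences, and hence $m/3$ clauses. Put $k=9m$. Let $\sigma$ be a permutation of the occurrences with one 5-cycle for each variable, consisting of that variable's occurrences.

There are $2m$ *outer terminals*. Each occurrence $j$ has a black one, $a_j$. Each clause has three white ones, one of which is called its *selector*.

There are also $2m$ *inner terminals*. Each occurrence $j$ has a white one, $y_j$, and a black one, $z_j$. The *list* of $y_j$ is $\{a_j,a_{\sigma(j)}\}$. The list of $z_j$ consists of the three outer terminals of the clause containing $j$.

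Exactly three outer terminals are *good for $j$*. Two are the non-selectors of its clause. The third is $a_j$ if the literal $j$ is positive, and $a_{\sigma(j)}$ if it is negative.

Take a complete bipartite graph $K$ with $2mk$ vertices of each color. For each $j$ take a complete bipartite graph $K_j$ with $k+1$ vertices of each color. These graphs are disjoint from each other and from the terminals. Add the following edges, always between opposite colors.

- (a) Join every black outer terminal to every white outer terminal.
- (b) Join each inner terminal to every outer terminal of the opposite color that is not on its list.
- (c) For each $j$, join each outer terminal that is not good for $j$ to two vertices of $K_j$. Different terminals use disjoint sets of two vertices.
- (d) Raise the degree of each outer terminal to $k$ by joining it to vertices of $K$. Raise the degrees of $y_j$ and $z_j$ to $k$ by joining them to vertices of $K_j$.
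- (e) For each $j$, choose a set $P_j$ of $k-(2m-3)$ white vertices of $K$, and join each of them to all black vertices of $K_j$.

The *anchor* of a terminal is the set of neighbors it receives in (d). The anchor of $K_j$ is $P_j$. The graph $K$ is large enough to make all anchors pairwise disjoint, and we do so. Before step (d) every terminal has degree at most $4m$. So every anchor has at least $5m>k/2$ vertices.

Let $Y_j=V(K_j)\cup\{y_j,z_j\}$. No terminal that is good for $j$ has a neighbor in $Y_j$. Hence $N(Y_j)$ consists of $P_j$ and the $2m-3$ outer terminals that are not good for $j$, and $|N(Y_j)|=k$.

**Lemma 3.1** *$G$ is $k$-connected. Its separators of size $k$ are the sets $N(Q)$, where $Q$ is a single terminal or some $Y_j$. In each case $G-N(Q)$ has exactly two components, one of which is $Q$.*

**Proof:** Let $|Z|\le k$. The graphs $K-Z$ and $K_j-Z$ are connected and contain both colors. If $P_j\not\subseteq Z$, then $K_j-Z$ is adjacent to $K-Z$. A surviving terminal whose anchor is not contained in $Z$ is adjacent to $K-Z$ if it is outer, and to its own $K_j-Z$ if it is inner. The set $Z$ contains at most one anchor, so there are three cases.

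If $Z$ contains no anchor, then $G-Z$ is connected.

If $Z$ contains the anchor of a terminal $v$, then $G-Z-v$ is connected. So $G-Z$ is disconnected exactly when $Z=N(v)$.

If $Z$ contains $P_j$, then $Y_j-Z$ and $V-Y_j-Z$ both induce connected graphs. Suppose no edge joins them. For each outer terminal $u$ that is not good for $j$, the set $Z$ contains $u$ or both neighbors of $u$ in $K_j$. These $2m-3$ triples are disjoint and avoid $P_j$, while $|Z-P_j|\le2m-3$. So $Z$ takes exactly one vertex from each triple, and that vertex is $u$. Thus $Z=N(Y_j)$. ∎

Consequently a set $F$ of new legal edges is a solution for $G$ if and only if

- (A) every terminal is incident to an edge of $F$, and
- (B) for each $j$, some edge of $F$ joins $Y_j$ to a vertex outside $Y_j\cup N(Y_j)$.

### 3.2 Solutions and assignments

**Lemma 3.2** *Every solution for $G$ has at least $2m$ edges. If the formula is satisfiable, $2m$ edges suffice. If some solution has $2m+d$ edges, then some assignment violates at most $30d$ clauses.*

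**Proof:** By (a), no new legal edge joins two outer terminals. So (A) gives the first claim.

Take a satisfying assignment. Join $y_j$ to $a_j$ if the variable of $j$ is true, and to $a_{\sigma(j)}$ otherwise. The partner of $y_j$ is then good for $j$ exactly when the literal $j$ is true. In each clause, match the three terminals $z_j$ to the three outer terminals, giving the selector to a true literal. These $2m$ edges form a perfect matching of the terminals, so (A) holds. For each $j$ one of $y_j,z_j$ has a good partner, so (B) holds.

Now let $F$ be a solution with $2m+d$ new edges. Choose one edge of $F$ at each outer terminal, and call these $2m$ distinct edges *main*. Call $j$ *touched* if one of the other $d$ edges has an end in $Y_j$. The number $u$ of touched occurrences is at most $2d$.

If $j$ is untouched, then $Y_j$ receives at least two main edges, one at $y_j$ and one at $z_j$. Call $j$ *regular* if it is untouched and $Y_j$ receives exactly two. Since there are $2m$ main edges, at most $2m-2(m-u)=2u$ untouched sets receive more than two. So at most $3u\le6d$ occurrences are not regular.

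For a regular $j$, the only edges of $F$ with an end in $Y_j$ join $y_j$ and $z_j$ to members of their lists. By (B), one of these two partners is good for $j$. Distinct inner terminals of regular occurrences have distinct partners, because each outer terminal has only one main edge.

Consider a variable whose five occurrences are regular. If one of its terminals $y_j$ has partner $a_{\sigma(j)}$, then $y_{\sigma(j)}$ must have partner $a_{\sigma^2(j)}$, and so on around the cycle. In that case make the variable false. Otherwise each of its terminals $y_j$ has partner $a_j$, and we make it true. In both cases a literal $j$ of this variable is true exactly when the partner of $y_j$ is good for $j$.

Assign the remaining variables arbitrarily. There are at most $6d$ of them, and they appear in at most $30d$ clauses. In any other clause the three terminals $z_j$ have distinct partners, so one $z_j$ is joined to the selector. For this $j$ the partner of $y_j$ is good. So the clause is satisfied. ∎

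### 3.3 The digraph

Form $D$ from $G$ by replacing each edge with two opposite edges. By Lemma 3.1, $D$ is a $k$-connected bipartite digraph. Its pairs are $(Q,Q^*)$ and $(Q^*,Q)$, where $Q$ is a terminal or some $Y_j$, and $Q^*=V-Q-N(Q)$.

**Lemma 3.3** *$\Phi(D)=4m$, and $2m+OPT(G)\le OPT(D)\le2\,OPT(G)$.*

**Proof:** The $4m$ terminals are disjoint O-sets, so $\nu(D)\ge4m$. Add four directed cycles: one through the black outer terminals, one through the white outer terminals, one through the $y_j$, and one through the $z_j$. These $4m$ edges cover all pairs, so $\nu(D)=4m$.

The only O-sets and I-sets that are not mixed are the single terminals. Match $y_j$ to $a_j$, and match the terminals $z_j$ of each clause to its outer terminals. Directed from black to white, this matching covers all $B$-pairs. So $\nu_B\le2m$, and similarly $\nu_W\le2m$. Thus $\Phi(D)=4m$.

Doubling a solution for $G$ gives a solution for $D$. Conversely, take an optimum solution for $D$ and discard the edges that enter outer terminals. There are at least $2m$ of them. By (a), no discarded edge leaves an outer terminal. So the remaining edges still cover each outer terminal as an O-set, and each inner terminal and each $Y_j$ as an I-set. With directions ignored, they satisfy (A) and (B). ∎

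**Theorem 3.4** *There is a constant $\varepsilon>0$ for which both of the following problems are NP-hard, with $k\ge 1$ part of the input.*

*(i) Given a $k$-connected bipartite digraph with $\Phi\le k$, distinguish $OPT=\Phi$ from $OPT\ge\Phi+\varepsilon k$.*

*(ii) Given a $k$-connected bipartite undirected graph with exactly $2\ell$ vertices of degree $k$, where $\ell\le k$, distinguish $OPT=\ell$ from $OPT\ge\ell+\varepsilon k$.*

**Proof:** The construction takes polynomial time. The vertices of degree $k$ in $G$ are the terminals, so $\ell=2m$.

If the formula is satisfiable, Lemmas 3.2 and 3.3 give $OPT(G)=2m$ and $OPT(D)=4m=\Phi(D)$.

Suppose every assignment violates at least $\delta m/3$ clauses. Then $OPT(G)\ge2m+\delta m/90$, and hence $OPT(D)\ge4m+\delta m/90$. Take $\varepsilon=\delta/810$. ∎

So unless P = NP, no polynomial algorithm for either problem has additive error below $\varepsilon k$ or ratio below $1+\varepsilon$.

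The theorem also rules out approximate blocker characterizations. Suppose a class of instances belongs to NP, contains every instance of (i) with $OPT\ge\Phi+\varepsilon k$, and contains none with $OPT=\Phi$. The reduction then gives short certificates of unsatisfiability, so NP = coNP.

## 4 Digraphs with a large gap

The next construction needs no complexity assumption.

**Theorem 4.1** *For all integers $k\ge1$ and $\varphi\ge2$, there is a $k$-connected bipartite digraph with $\Phi=\varphi$ and $OPT=\varphi+\min\{k,\lfloor\varphi/2\rfloor\}$.*

**Proof:** Put $p=\min\{k,\lfloor\varphi/2\rfloor\}$ and $q=\varphi-p\ge p$. A *block* has $k+1$ vertices of each color and all legal edges among them. Take disjoint blocks $K,Y_1,\dots,Y_p$ and further white vertices $w_1,\dots,w_p,h_1,\dots,h_q$. Add these edges:

- all legal edges from each $Y_j$ and each $h_l$ to $K$;
- all legal edges from $K$ to each $w_i$;
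- for each $l$, edges from $k$ black vertices of $K$ to $h_l$;
- for each $j$, a set $M_j$ of $k$ vertex-disjoint edges into black vertices of $Y_j$, whose tails are $w_1,\dots,w_p$ and $k-p$ white vertices of $K$;
- for each $i$, edges from $w_i$ to $k-p$ black vertices of $K$.

Each $w_i$ has out-degree $k$, and each $h_l$ has in-degree $k$.

Let $|Z|\le k$. Every block minus $Z$ is mixed and strongly connected. In $G-Z$, every vertex reaches $K-Z$ and is reached from it, with only these exceptions:

1. $w_i$ does not reach $K-Z$ when $Z=N^+(w_i)$.
2. $h_l$ is not reached when $Z=N^-(h_l)$.
3. $Y_j-Z$ is not reached when $Z$ consists of one end of each edge of $M_j$.

Each exception needs $|Z|=k$, so $G$ is $k$-connected.

To bound $\nu(G)$, add the edges $w_ih_i$ for $i\le p$. For each $l>p$, add an edge from a white vertex of $K$ to $h_l$. For each $j$, add an edge from a black vertex of $K$ to a white vertex of $Y_j$. In exceptions 1 and 2 the set $Z$ is black, so the added edge at $w_i$ or $h_l$ survives and restores the missing path. In exception 3 the added edge into $Y_j$ survives. Hence $\nu(G)\le p+q$.

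By the description of $G-Z$, an O-set that is not mixed consists of vertices $w_i$. These must share the same $k$ out-neighbors. Likewise an I-set that is not mixed consists of vertices $h_l$ with the same $k$ in-neighbors. So one new legal edge leaving each $w_i$ covers all $W$-pairs, and one entering each $h_l$ covers all $B$-pairs. Fewer edges cannot do so. Thus $\nu_W=p$, $\nu_B=q$ and $\Phi=p+q=\varphi$.

A solution must cover each O-set $\{w_i\}$ and each of the disjoint I-sets $\{h_l\}$ and $Y_j$. A legal edge leaving $w_i$ cannot enter the white vertex $h_l$. It cannot cover $Y_j$ either, because $w_i\in N^-(Y_j)$. Hence $OPT\ge2p+q$. Lemma 2.3(iii) gives equality. ∎

## 5 Incrementation theorem

This section shows that Theorem 4.1 is within one edge of the worst case. The digraph $G$ need not be bipartite.

Name the colors so that $\nu_B\le\nu_W$, and put

$$r=\nu_B,\qquad s=\Phi-r.$$

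Then $r\le\nu_W\le s$. The case $r\le k+1$ will follow from Lemma 2.3(iii). So until the final theorem we assume $r\ge k+2$.

The plan is to cover the $B$-pairs by $B$-edges while shrinking an O-transversal and an I-transversal. Lemma 2.6 then bounds the number of $W$-edges still needed. For an O-transversal $T$, call an O-set $X$ *private to $t$* if $X\cap T=\{t\}$. Private I-sets are defined in the same way.

**Lemma 5.1** *There are an O-transversal $T$ and an I-transversal $H$ with*

$$|T\cap B|,\ |H\cap W|\le r\qquad\text{and}\qquad k+1\le|T\cap W|,\ |H\cap B|\le s.$$

**Proof:** Reversing the edges and interchanging the colors preserves $\nu_B$ and $\nu_W$. So it suffices to find $T$.

Take a minimal O-transversal $T$, and suppose it has more than $r$ black vertices or more than $s$ white vertices. Then $|T|\ge k+3$, so the union of any two private O-sets misses at least $k+1$ vertices. By Lemma 2.2, each $t\in T$ has a smallest private O-set $S_t$. These sets are disjoint, since otherwise the intersection of two would be an O-set missing $T$. Hence $|T|\le\nu(G)\le r+s$. Also, at most $\nu_B=r$ of the sets $S_t$ are black, and at most $\nu_W\le s$ are white.

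If $|T\cap B|>r$, then some black $t$ has a white vertex $w\in S_t$. Replace $t$ by $w$. The result is an O-transversal with fewer black vertices and at most $s$ white ones. The case $|T\cap W|>s$ is symmetric. Pass to a minimal O-transversal again and repeat. Each round decreases the excess over the bounds, so eventually both upper bounds hold. Finally, add white vertices if $T$ has fewer than $k+1$. ∎

Write $T_B=T\cap B$, and define $T_W,H_B,H_W$ likewise. The sets $T_W$ and $H_B$ stay fixed from now on, while $T_B$ and $H_W$ will shrink.

**Lemma 5.2** *For every black vertex $t$, some $B$-edge $e(t)$ with tail $t$ covers all O-sets that contain $t$ and avoid $T_W$. For every white vertex $h$, some $B$-edge $f(h)$ with head $h$ covers all I-sets that contain $h$ and avoid $H_B$.*

**Proof:** If there is no such O-set, any $B$-edge with tail $t$ will do. Otherwise, since $|T_W|\ge k+1$, Lemma 2.2 shows that their union $X$ is an O-set. Some $w\in T_W$ lies outside $N^+(X)$. Take $e(t)=tw$. The second statement is symmetric. ∎

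These edges keep their properties when other edges are added to $G$. Moreover, if we add $e(t)$ for all $t$ in a set $U\subseteq T_B$, then $T-U$ is an O-transversal of the resulting digraph. The same holds for $f$ and $H$.

The next step adapts the compatible pairs of [8].

**Lemma 5.3** *We can add a set $J_0$ of at most $r-k-1$ $B$-edges, and shrink $T_B$ and $H_W$ to size at most $k+1$, so that $T$ and $H$ are transversals of $G+J_0$.*

**Proof:** Let $q=\max\{|T_B|,|H_W|\}\ge k+2$. It suffices to decrease $q$ using at most one edge. All sets below refer to the current digraph.

Delete vertices from $T_B$ and $H_W$ as long as $T$ and $H$ remain transversals. If both sets now have size below $q$, we are done. If exactly one has size $q$, add one edge $e(t)$ or $f(h)$ and delete the corresponding vertex.

Suppose both have size $q$. Every $t\in T_B$ has a private O-set. These sets avoid $T_W$, so Lemma 2.2 shows that the union $X_t$ of the sets private to $t$ is an O-set. As in Lemma 5.1, the sets $X_t$ are disjoint. Define disjoint I-sets $Y_h$ for $h\in H_W$ in the same way.

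By Lemma 2.5, some $X_t$ and $Y_h$ do not clash. Let their pairs be $(X_t,Y)$ and $(X,Y_h)$. By Lemma 2.2, $X_t\cap X$ is an O-set. It meets $T$, so $t\in X$. Similarly $h\in Y$. Thus the $B$-edge $th$ covers both $X_t$ and $Y_h$. It therefore covers every O-set private to $t$ and every I-set private to $h$. Add $th$, and delete $t$ from $T$ and $h$ from $H$. ∎

Let $G'=G+J_0$.

**Lemma 5.4** *Some set $J_1$ of at most $r$ $B$-edges covers all $B$-pairs of $G'$ and satisfies*

$$\nu(G'+J_1)\le s+2k+2-|J_1|.$$

**Proof:** We work in $G'$. By Lemma 2.3(ii), some set $J$ of at most $r$ $B$-edges covers the $B$-pairs.

Suppose an edge of $J$ covers a black O-set and its tail is not in $T_B$. The smallest O-set it covers is black, and so contains a vertex of $T_B$. Move the tail to that vertex. The edge still covers everything it covered before. In the same way, move the head of any edge that covers a white I-set into $H_W$. Repeat while possible. No end moves twice, so the process stops.

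Let $J^O\subseteq J$ be a minimal subset covering all black O-sets, and let $J^I\subseteq J$ be a minimal subset covering all white I-sets. The tails of $J^O$ lie in $T_B$.

We claim these tails are distinct. Suppose $tv$ and $tv'$ are different edges of $J^O$. By minimality there are pairs $(X,Y)$ and $(X',Y')$, with $X$ and $X'$ black, that within $J^O$ are covered only by $tv$ and only by $tv'$ respectively. Both O-sets contain $t$ and avoid $W$. So $(X\cup X',Y\cap Y')$ is a pair, and some $g\in J^O$ covers it. By symmetry assume the tail of $g$ is in $X$. Then $g$ covers $(X,Y)$, so $g=tv$. But now $v\in Y'$, so $tv$ also covers $(X',Y')$. This contradiction proves the claim.

Hence $|J^O|\le k+1$. Symmetrically, the heads of $J^I$ are distinct vertices of $H_W$, and $|J^I|\le k+1$.

Let $M=J^O\cap J^I$. Let $U$ be the set of tails of $J^O-M$, and $U'$ the set of heads of $J^I-M$. Define

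$$J_1=M\cup\{e(t):t\in U\}\cup\{f(h):h\in U'\}.$$

A black O-set not covered by $M$ contains some $t\in U$, so $e(t)$ covers it. White I-sets are covered symmetrically. Thus $J_1$ covers all $B$-pairs, and

$$|J_1|\le|M|+|U|+|U'|=|J^O\cup J^I|\le r.$$

Since $|M|+|U'|=|J^I|\le k+1$, we have $|U|\ge|J_1|-k-1$. So the O-transversal $T-U$ of $G'+J_1$ has size at most

$$s+(k+1)-|U|\le s+2k+2-|J_1|.$$

The I-transversal $H-U'$ obeys the same bound. This bound is at least $2k+2$, because $|J_1|\le r\le s$. Now apply Lemma 2.6. ∎

**Theorem 5.5** *Let $G$ be a $k$-connected digraph, not necessarily bipartite, with $|B|,|W|\ge k+1$. A solution with at most*

$$\Phi+\min\{k+1,\lfloor\Phi/2\rfloor\}$$

*edges can be found in polynomial time.*

**Proof:** We have $r\le\lfloor\Phi/2\rfloor$. If $r\le k+1$, Lemma 2.3(iii) gives the result.

Otherwise $k+1<\lfloor\Phi/2\rfloor$, and we construct $J_0$ and $J_1$ as above. The digraph $G+J_0+J_1$ has no $B$-pair. By Lemma 2.3(i), its pairs can be covered by $\nu(G+J_0+J_1)$ $W$-edges. The total number of edges is at most

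$$(r-k-1)+|J_1|+(s+2k+2-|J_1|)=\Phi+k+1.\qquad∎$$

## 6 Algorithm for fixed $k$

Again $G$ need not be bipartite. If an optimum solution has few edges in one of the two directions, we can guess those edges. We show that otherwise only the ends of the edges matter.

In this section $r$ and $s$ are arbitrary integers with $r,s\ge2k+2$. An *$(r,s)$-scheme* consists of vertex sets $T,H$ such that

$$|T_B|,\ |H_W|\le r,\qquad |T_W|,\ |H_B|\le s,$$

and the edges of $[T_B,H_W]\cup[T_W,H_B]$ cover all pairs.

**Lemma 6.1** *A solution with at most $r$ $B$-edges and at most $s$ $W$-edges exists if and only if an $(r,s)$-scheme exists. Such a solution can be found from a scheme in polynomial time.*

**Proof:** The tails and heads of such a solution form a scheme.

Conversely, take a scheme. Every pair of $G+[T_W,H_B]$ is covered by $[T_B,H_W]$. So $T_B$ and $H_W$ are transversals of that digraph. By Lemmas 2.6 and 2.3(i), a set $J$ of at most $r$ $B$-edges covers its pairs. Now every pair of $G+J$ is covered by $[T_W,H_B]$. The same two lemmas give at most $s$ $W$-edges that cover these pairs. ∎

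By the distributive law, the covering condition of a scheme holds exactly when $T$ is an O-transversal, $H$ is an I-transversal, and the following holds for both colors $C\in\{B,W\}$:

$$\text{every pair }(X,Y)\text{ has }X\cap T\cap C\ne\emptyset\ \text{ or }\ Y\cap H\cap C\ne\emptyset. \tag{2}$$

A pair violating (2) plays the role of a 1-blocker in [8]. Condition (2) is preserved when $T$ and $H$ grow. It can be tested by checking that $G+[T\cap C,V]+[V,H\cap C]$ has no pair.

**Lemma 6.2** *If an $(r,s)$-scheme exists, then some $(r,s)$-scheme $T,H$ has subsets $T_0\subseteq T$ and $H_0\subseteq H$ that satisfy (2) for both colors, with $k+1\le|T_0|,|H_0|\le4k+4$.*

**Proof:** Enlarge the scheme so that $T\cap C$ and $H\cap C$ have at least $\min\{2k+1,|C|\}$ vertices for both colors $C$. We treat each color separately.

If $|C|\le2k+1$, put all of $C$ into $T_0$ and $H_0$.

Otherwise choose $T'\subseteq T\cap C$ and $H'\subseteq H\cap C$, each of size $2k+1$. Let $\mathcal L$ be the family of pairs $(X,Y)$ with $X\cap T'=Y\cap H'=\emptyset$. Each such $X$ contains at least $k+1$ vertices of $H'$, so any two of them intersect. Their union avoids $T'$. Hence $\mathcal L$ is closed under both operations of Lemma 2.2.

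Suppose that for all $t\in T\cap C$ and $h\in H\cap C$, some $(X_{th},Y_{th})\in\mathcal L$ has $t\notin X_{th}$ and $h\notin Y_{th}$. Then

$$\Big(\bigcup_h\bigcap_tX_{th},\ \ \bigcap_h\bigcup_tY_{th}\Big)$$

is a pair. Its O-set avoids $T\cap C$ and its I-set avoids $H\cap C$, contrary to (2). So for some $t$ and $h$, the sets $T'\cup\{t\}$ and $H'\cup\{h\}$ satisfy (2) for $C$. Put them into $T_0$ and $H_0$ respectively.

Each color contributes between $k+1$ and $2k+2$ vertices to each set. ∎

**Theorem 6.3** *Let $G$ be a $k$-connected digraph, not necessarily bipartite, with $|B|,|W|\ge k+1$. An optimum solution can be found in time $n^{O(k+1)}$.*

**Proof:** We run two enumerations and return the smallest solution found.

First, try every set $J$ of at most $2k+1$ $B$-edges that covers the $B$-pairs. Complete it with $\nu(G+J)$ $W$-edges, using Lemma 2.3(i). Do the same with the colors interchanged. This finds an optimum whenever some optimum has at most $2k+1$ edges in one direction.

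Second, try all $r,s$ between $2k+2$ and $n^2$. For each choice, try all sets $T_0,H_0$ that have the sizes in Lemma 6.2 and satisfy (2) for both colors. By Lemma 2.2, the minimal O-sets avoiding $T_0$ are pairwise disjoint. Suppose $\beta$ of them are black, $\omega$ are white and $\mu$ are mixed. Then $T_0$ extends to an O-transversal with at most $r$ black and at most $s$ white vertices if and only if

$$|T_0\cap B|+\beta\le r,\qquad |T_0\cap W|+\omega\le s,\qquad |T_0|+\beta+\omega+\mu\le r+s.$$

Test $H_0$ symmetrically. If both sets extend, we have a scheme, and Lemma 6.1 gives a solution with at most $r+s$ edges. By Lemmas 6.1 and 6.2, this finds an optimum whenever some optimum has at least $2k+2$ edges in each direction. ∎

## References

[1] J. Bang-Jensen, H. N. Gabow, T. Jordán and Z. Szigeti, Edge-connectivity augmentation with partition constraints, *SIAM J. Discrete Math.* 12 (1999), 160–207.

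[2] A. Belgi and Z. Nutov, Constant-factor approximation algorithms for minimum-cost $k$-node-connectivity augmentation, arXiv:2611.35858, 2026.

[3] U. Feige, A threshold of $\ln n$ for approximating set cover, *J. ACM* 45 (1998), 634–652.

[4] A. Frank and T. Jordán, Minimal edge-coverings of pairs of sets, *J. Combin. Theory Ser. B* 65 (1995), 73–110.

[5] A. Frank and T. Jordán, Directed vertex-connectivity augmentation, *Math. Programming* 84 (1999), 537–553.

[6] A. Frank and L. A. Végh, An algorithm to increase the node-connectivity of a digraph by one, *Discrete Optim.* 5 (2008), 677–684.

[7] H. N. Gabow and T. Jordán, How to make a square grid framework with cables rigid, *SIAM J. Comput.* 30 (2000), 649–680.

[8] H. N. Gabow and T. Jordán, Incrementing bipartite digraph edge-connectivity, *J. Comb. Optim.* 4 (2000), 449–486.

[9] H. N. Gabow and T. Jordán, Bipartition constrained edge-splitting in directed graphs, *Discrete Appl. Math.* 115 (2001), 49–62. (Treats bipartite edge-connectivity augmentation to an arbitrary target $k$, with additive error $k$.)

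[10] T.-s. Hsu and M.-Y. Kao, Optimal augmentation for bipartite componentwise biconnectivity in linear time, *SIAM J. Discrete Math.* 19 (2005), 345–362.

[11] A. Itai, M. Rodeh and S. L. Tanimoto, Some matching problems for bipartite graphs, *J. ACM* 25 (1978), 517–525.

[12] T. Jordán, Increasing the vertex-connectivity in directed graphs, *Proc. ESA 1993*, LNCS 726, 236–247.

[13] G. Kortsarz, R. Krauthgamer and J. R. Lee, Hardness of approximation for vertex-connectivity network design problems, *SIAM J. Comput.* 33 (2004), 704–720.

[14] L. A. Végh, Augmenting undirected node-connectivity by one, *SIAM J. Discrete Math.* 25 (2011), 695–718.
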